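# On the Number of Scenarios in Stochastic Optimization with Convex Expectations and Discontinuous Sample Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex expectation $F(x)=\mathbf E f(x,\omega)$ over a convex body in $R^d$. The sample functions are only measurable and are accessible only through their values, but a scenario $\omega$ may be used at many points. Suppose the values have uniformly bounded moments of some order $p>2$, and fix $\delta>0$. We construct a polynomial-time mollifier procedure that finds an $\varepsilon$-minimizer with probability $0.9$ from $d^{1+\delta}\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ scenarios, provided $\varepsilon$ is below a fixed negative power of $d$. The exponent of $d$ cannot be smaller than $1$, even for linear sample functions and unlimited computation. The moment condition is sharp: in high dimension, with only second moments and polynomially many evaluations, about $d^2\varepsilon^{-2}$ scenarios are necessary.

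**Contents.** 1 Introduction. 2 Stochastic Systems with Convex Expectations. 3 Mollifiers and Approximate Oracles. 4 Stochastic Search with Repeated Use of Scenarios. 5 Conclusions. 6 Appendix.

## 1 Introduction

The performance of a system with failures, thresholds or discrete events jumps as the decision varies, while its expected performance is often continuous and sometimes convex. When scenarios come from historical records or from costly experiments, the scarce resource is their number. Replaying a recorded scenario under another decision is comparatively cheap.

Ermoliev and Norkin [7] pointed out the difficulty that arises here. The sample mean may lose the convexity of the expectation and acquire many false local solutions. They recommended stochastic search based on the mollifiers of [8], on the ground that it has the same rate $N^{-1/2}$ in the number $N$ of scenarios. That comparison ignores the dimension $d$. Exhaustive minimization of the sample mean has error about $\sqrt{d/N}$. Can a polynomial-time search do as well, when nothing but the expectation is convex?

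Existing methods do not. Belloni, Liang, Narayanan and Rakhlin [3] and Feldman, Guzmán and Vempala [9] minimize a convex function whose values are known to accuracy $\varepsilon/d$. Applied to the sample mean, this takes about $d^3/\varepsilon^2$ scenarios, the best general polynomial-time bound known to us. Risteski and Li [18] showed that the tolerance $\varepsilon/d$ is essentially necessary for small $\varepsilon$. So an argument that uses only a pointwise error of order $N^{-1/2}$ cannot go below $d^2/\varepsilon^2$. For methods that use each scenario once, the dimension exponent at high accuracy is at least $5/2$ (Rajaraman and Han [17]) and at most $2+1/\sqrt2$, with no bound on running time (Obozov, Dvinskikh and Gasnikov [15]).

We show that with more than two moments the exponent can be brought arbitrarily close to $1$ in polynomial time, for accuracies below a fixed negative power of $d$. With exactly two moments it is at least $2$.

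Section 2 describes the problem and states these results. Section 3 gives a geometric theorem on Gaussian mollifiers and a search lemma. Section 4 builds the procedure. Section 5 lists open questions, and the longer proofs are collected in the Appendix.

## 2 Stochastic Systems with Convex Expectations

### 2.1 Hit or miss policies

Let a decision $x$ produce random loads $\langle a_k(\omega),x\rangle$, and let a loss $c_k\ge0$ occur when the $k$-th load reaches a random threshold $\tau_k(\omega)$:
$$f(x,\omega)=\langle c,x\rangle+\sum_k c_k\,I\{\langle a_k(\omega),x\rangle\ge\tau_k(\omega)\}.$$
This is a multidimensional version of the risk control problem in [7]. Suppose $\tau_k$ is independent of $a_k$ and has a nondecreasing density on the range of the loads. Then the expectation is convex. Yet the gradient of the sample mean equals $c$ almost everywhere and says nothing about the risk.

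We use no such structure. The general problem is
$$\text{minimize } F(x)=\mathbf E f(x,\omega)\quad\text{subject to } x\in X, \tag{1}$$
where $f$ is jointly measurable on $X\times\Omega$ and

**(a)** $F$ is convex on $X$;

**(b)** $\mathbf E|f(x,\omega)|^p\le1$ for all $x\in X$.

Here $d\ge2$, $\mathbb B$ is the Euclidean unit ball, and $X$ is a convex body with $\mathbb B\subseteq X\subseteq d^2\mathbb B$. Every convex body has such an affine image. The gauge $\|x\|_X$ is given by an oracle.

A procedure draws independent scenarios $\omega_1,\dots,\omega_N$ and may request $f(x,\omega_i)$ for any $x\in X$ and any $i$. Time is counted in such requests, gauge evaluations, random numbers and operations of real arithmetic, including elementary matrix functions.

### 2.2 The number of scenarios

**Theorem 2.1.** *For every $p>2$ and $\delta>0$ there are a number $\alpha=\alpha(p,\delta)$ and a randomized procedure with the following property. Under (a), (b), for all $d\ge2$ and $0<\varepsilon\le d^{-\alpha}$, it returns $\hat x\in X$ such that $F(\hat x)\le\inf_XF+\varepsilon$ with probability at least $0.9$. It uses*
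$$N\le d^{1+\delta}\,\varepsilon^{-2}\log^{\alpha}(1/\varepsilon)$$
*scenarios and time at most $\varepsilon^{-\alpha}$.*

For larger $\varepsilon$ one runs the procedure with accuracy $d^{-\alpha}$. This adds a polynomial in $d$ to the bound on $N$, and the time is polynomial in $d/\varepsilon$.

Order $d/\varepsilon^2$ scenarios are necessary even for bounded linear sample functions. Take the cube and $f(x,\omega)=\pm x_i$, with a uniform index $i$ and a sign whose bias is of order $\varepsilon$. Then order $\varepsilon^{-2}$ observations are needed for most coordinates (see [1]).

Exhaustive search attains $d/\varepsilon^2$ up to logarithms even for $p=2$, by using medians of means on a fine grid. Efficient search does not.

**Theorem 2.2.** *Let $X=\mathbb B$, $p\ge2$ and $\varepsilon\le1/(2\sqrt d)$. Suppose a procedure makes at most $N_{\rm ev}$ evaluations and finds an $\varepsilon$-minimizer with probability $0.9$ in every problem satisfying (a), (b). If $L=\log(20(N_{\rm ev}+1))\le d/40$, then*
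$$N\ge\frac1{10}\Big(\frac{d}{24\,\varepsilon L}\Big)^{p/(p-1)}.$$

The proof, in Section 6.1, turns a hidden direction of the kind used in [18] into a rare event. The case $p=2$ shows that Theorem 2.1 needs $p>2$. The case $\varepsilon=1/(2\sqrt d)$ shows that, for $p<4$ and small $\delta$, some restriction on $\varepsilon$ is needed too.

## 3 Mollifiers and Approximate Oracles

We write $h_K$ for the support function of a set $K$, and $\xi$, $z$ for standard Gaussian vectors.

### 3.1 Gaussian mollifiers inside a convex set

A wide mollifier suppresses noise. A mollifier that stays inside a level set of $F$ creates little bias. The next theorem reconciles these requirements.

**Theorem 3.1.** *Let $K\subset R^d$ be a convex body of diameter at most $\Delta$, where $\Delta\ge1$. Let $\phi(z)\in K$ be a measurable function of a standard Gaussian vector of any dimension. Put $c=\mathbf E\phi(z)$ and $B=\mathbf E\,\phi(z)z^T$. Assume $c\in\operatorname{int}K$ and $BB^T\succeq\Delta^{-2}I$. Then for every integer $D\ge1$ there is $\Sigma\succ0$ with*
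$$\operatorname{tr}(\Sigma^{-1}BB^T)\le2^{16}dD^8,\qquad \mathbf E\operatorname{dist}(c+\Sigma^{1/2}\xi,K)\le4d\Delta^3\sqrt D\,2^{-D}.$$

The proof is in Section 6.2. The statement plays the role of Pisier's $K$-convexity inequality [16] for sets without symmetry. It is related to the $MM^*$ estimate of Bizeul and Klartag [5], sharpened in [4], and we use a martingale comparison from [5]. Those estimates concern the isotropic position. Here both the center $c$ and the matrix $B$ are prescribed.

### 3.2 Search with an approximate oracle

The following lemma belongs to the theory of Kakade, Kalai and Ligett [13] and Garber [11]. A proof is included in Section 6.3.

**Lemma 3.1.** *Let $\mathcal D$ be a nonempty subset of a centered Euclidean ball of radius $R\ge1$. Suppose an oracle, given $a$, returns a point $y$ of this ball with $\langle a,y\rangle\ge h_{\mathcal D}(a)-1$. For $0<\tau\le1$ one can generate convex combinations $x_1,\dots,x_T$ of oracle answers such that*
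$$\frac1T\sum_{t=1}^T\langle g_t,x_t-y\rangle\le\tau\quad\text{for all }y\in\mathcal D,$$
*whatever vectors $g_t$ with $|g_t|\le R$ are revealed after $x_t$. The number $T$, the number of calls and the norms of their arguments are polynomial in $R/\tau$.*

In particular, take for $g_t$ subgradients of a convex function that is $R$-Lipschitz on the ball. Then the best $x_t$ has value at most the infimum over $\mathcal D$ plus $\tau$.

An *oracle for a symmetric convex body* $C$ will mean a procedure that, given $a$, returns $y\in8C$ with $\langle a,y\rangle\ge h_C(a)$. With it, Lemma 3.1 returns points of $8C$ that compete with all points of $C$.

## 4 Stochastic Search with Repeated Use of Scenarios

The procedure descends through level sets of $F$. The ability to maximize linear functions over one level set is used twice at the next level: to choose a mollifier, and to detect errors caused by reusing scenarios. The use of a coarse level set of small Gaussian width to guide a finer search also appears in [15].

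### 4.1 Parameters and extension of the objective

We may assume $p\le4$. Put
$$\ell=\log\frac1\varepsilon,\quad r=\lceil10/\delta\rceil,\quad\kappa=d^{1/r},\quad\Lambda=\kappa\ell^2,\quad n=\lceil d\kappa^{10}\ell^{28}\varepsilon^{-2}\rceil .$$
A *batch* consists of $n$ scenarios.

Call a quantity *moderate* if it is at most $(d\ell)^b$, with $b$ depending only on $\delta$. Call it *negligible* if it is at most a moderate quantity times $\varepsilon^{b'}$, with $b'>0$ depending only on $p$. The number $\alpha$ is chosen last. Since $\varepsilon\le d^{-\alpha}$, we may therefore assume that:

- $\ell$ exceeds every constant that occurs;
- every moderate quantity that occurs is at most $1/\varepsilon$;
- every negligible quantity is smaller than the reciprocals of these moderate quantities.

All assertions below hold outside events of negligible probability, and only moderately many such events are excluded. A subroutine halts if it exceeds one of its stated bounds.

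Put $\pi(x)=\max\{1,\|x\|_X/(1-\varepsilon)\}$, so that $x/\pi(x)\in X$.

**Lemma 4.1.** *There is a convex function $\tilde F=\Theta+\mathbf E\tilde f(\cdot,\omega)$ on $R^d$ with the following properties. The function $\Theta$ is explicit, and both $\Theta$ and $\tilde F$ are $O(\varepsilon^{-2})$-Lipschitz. A value of $\tilde f$ costs one evaluation of $f$, and $\mathbf E|\tilde f(x,\omega)|^p\le3^p$. Finally,*
$$\tilde F(x)\ge F(x/\pi(x)),\qquad\min\tilde F\le\inf_XF+2\varepsilon,\qquad\{\tilde F\le3\}\subseteq2X.$$

See Section 6.4. Let $\bar f$ be $\tilde f$ truncated to $[-M,M]$, where $M=n^{1/p}$. The ratio $M/\sqrt n\le\varepsilon^{1-2/p}$ is negligible, and
$$\sqrt n\,|\mathbf E\bar f(x,\omega)-\mathbf E\tilde f(x,\omega)|\le3^pM/\sqrt n. \tag{2}$$
These two facts are the only use of $p>2$.

One batch gives *uniform value estimates*: estimates of $\tilde F$ with error at most $\varepsilon/\ell$, simultaneously on $2d^2\mathbb B$. To obtain them, round the argument to a grid of mesh $\varepsilon^5$, average $\bar f$ and add $\Theta$. Bernstein's inequality at the $e^{O(d\ell)}$ grid points gives the bound.

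### 4.2 Level oracles

Suppose for now that we know $t\in[\min\tilde F,\min\tilde F+\varepsilon]$. Put
$$G=\tilde F-t,\qquad K_\rho=\{G\le\rho\},\qquad C_\rho=K_\rho-K_\rho .$$
Contraction towards a minimizer shows that $C_{s\rho}\subseteq sC_\rho$ for $s\ge1$.

**Definition 4.1.** *A $\rho$-oracle, given $a$, returns a point $y(a)\in K_{4\rho}$ with*
$$\langle a,y(a)\rangle\ge h_{K_\rho}(a)-\tfrac14h_{C_\rho}(a).$$
*A realization is a randomized procedure, with its own scenarios, that correctly answers a prescribed moderate number of adaptively chosen calls.*

The definition is affine invariant. The map $a\mapsto2(y(a)-y(-a))$ is an oracle for $C_\rho$.

**Lemma 4.2.** *(i) One batch suffices to realize a $d\varepsilon$-oracle, in time $\varepsilon^{-O(1)}$ per call.*

*(ii) For $\varepsilon\le\rho\le d\varepsilon$, moderately many calls to a $\rho$-oracle give a point $b\in K_{4\rho}$ and a matrix $V$ with*
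$$C_\rho\subseteq4V[-1,1]^d\subseteq16d\,C_\rho,\qquad b+C_\rho/(8d)\subseteq K_{4\rho}.$$

See Section 6.5. We apply the lemma once with $\rho=d\varepsilon$ and pass to the coordinates $x'$ given by $x=b+Vx'/(4d^2)$. From now on $G$ and $\Theta$ are $\varepsilon^{-3}$-Lipschitz, and
$$\mathbb B\subseteq C_\rho,\qquad K_{4\rho}\subseteq64d^3\mathbb B\qquad(\varepsilon\le\rho\le d\varepsilon).$$

### 4.3 Repeated estimation of mollifier gradients

A *basic function* is a function of the form
$$u(\omega)=\mathbf E_\xi\big[\bar f(c+\Sigma^{1/2}\xi,\omega)\,h(\xi)\big],$$
where $h$ is a normalized Hermite polynomial of degree at most two and $|c|,\|\Sigma\|,\|\Sigma^{-1}\|\le1/\varepsilon$. A *query* is a map $q:\Omega\to R^{d'}$, with $d'$ moderate, whose coordinates are linear combinations of basic functions with a moderate sum of absolute coefficients.

Let $P$ be the law of $\omega$, let $P_j$ be the empirical measure of batch $j$, and put $Z_j=\sqrt n(P_j-P)$. Batch $0$ is a *pilot*. Write $\langle u,u'\rangle_0=P_0(uu')$.

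We have $|u|\le M$ and $Pu^2\le9$. Differentiating the Gaussian density shows that $u(\omega)$ is $\varepsilon^{-O(1)}$-Lipschitz in $(c,\Sigma)$, uniformly in $\omega$. Bernstein's inequality on a net of $e^{O(d^2\ell)}$ parameters therefore gives, simultaneously for all basic functions,
$$|Z_ju|\ \text{is moderate},\qquad|\langle u,u'\rangle_0-P(uu')|\ \text{is negligible}. \tag{3}$$

Gaussian integrals of $\bar f(\cdot,\omega_i)$ and of $\Theta$ are computed to accuracy $n^{-2}$ by Monte Carlo. This takes time $\varepsilon^{-O(1)}$ and no new scenarios. Pilot values are computed once and stored, and $\langle\cdot,\cdot\rangle_0$ refers to the stored values, so (3) still holds. The other numerical errors remain negligible after multiplication by $\sqrt n$.

For a symmetric convex body $C\subset R^{d'}$ define the *width* of a query:
$$S_q=P_0(qq^T),\qquad w_C(q)=\mathbf E\,h_C(S_q^{1/2}\xi).$$
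For a query fixed in advance, the sample mean has error about $w_C(q)/\sqrt n$ in the norm $h_C$. The next proposition gives nearly this error for adaptive queries.

**Proposition 4.1.** *Let $C$ have moderate radius, let $\Gamma\ge1$ and $k$ be moderate, and put $m=\lceil2\ell\rceil+1$. Suppose $m$ independent realizations of an oracle for $C$ are available. There is a procedure that uses $m$ batches besides the pilot, makes moderately many oracle calls, and answers $k$ successive queries. Each query may depend on the pilot and on the earlier answers. As long as the queries satisfy $w_C(q)\le\Gamma$, the answers satisfy*
$$h_C(\hat q-Pq)\le\Gamma\Lambda^4/\sqrt n .$$

The proof is in Section 6.6. It draws on correction after detected mistakes [12], on description length bounds for adaptive data analysis [6], and on denoising by projection [14].

As a first application, let $C$ be the Euclidean ball, whose oracle is trivial. Let $q$ list all basic functions with a given $(c,\Sigma)$. Bessel's inequality and (3) give $P_0|q|^2\le10$, so $w_C(q)\le4$. Together with (2), this lets us estimate, for moderately many adaptively chosen $(c,\Sigma)$,
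$$\mathbf E\,G(c+\Sigma^{1/2}\xi)\quad\text{and}\quad\mathbf E\big[G(c+\Sigma^{1/2}\xi)(\xi\xi^T-I)\big]\quad\text{with error at most }\frac{\varepsilon}{\sqrt d\,\ell}. \tag{4}$$
The error of the matrix is measured in the Frobenius norm.

### 4.4 Choice of the mollifier

Let $\rho=\varepsilon\kappa^i$ with $0\le i<r$, and put
$$\rho'=\kappa\rho,\qquad C'=C_{\rho'},\qquad\lambda=1/(1000\kappa).$$

**Proposition 4.2.** *Let $|x|$ be moderate. With moderately many calls to a $\rho'$-oracle and estimates (4), one can find a mixture $U$ of moderately many Gaussian laws $N(c,\Sigma)$, with $c\in K_{4\rho'}$ and $\|\Sigma^{\pm1}\|$ moderate, such that $\mathbf E\,G(U)\le8\rho'$ and the query*
$$q(\omega)=\nabla_x\,\mathbf E_U\,\bar f\big((1-\lambda)x+\lambda U,\omega\big)$$
*satisfies $w_{C'}(q)\le\kappa\sqrt d\,\ell^5$.*

See Section 6.7. The mixture depends on $x$, because the noise may be concentrated in different directions at different points.

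### 4.5 Descent through the levels

**Proposition 4.3.** *A $\rho$-oracle can be realized with $2m+1$ batches and $m+1$ independent realizations of a $\rho'$-oracle, each called moderately many times.*

*Proof.* One batch is the pilot, and $m$ batches provide the estimates (4). The other $m$ batches and $m$ of the realizations run Proposition 4.1 with $C=C'$. The last realization serves all remaining purposes.

Fix $b\in K_{4\rho'}$ and a unit vector $a$. Note that $K_\rho\subseteq b+4C'$. Run Lemma 3.1 on $\mathcal D=b+4C'$ with $\tau=1/(16(d+1))$. Its points lie in $b+32C'$.

At such a point $x$, construct $U$ by Proposition 4.2 and consider the convex function
$$G_U(y)=\mathbf E\,G((1-\lambda)y+\lambda U).$$
It is at most $\rho+8\lambda\rho'\le2\rho$ on $K_\rho$. Estimate $G_U(x)$ by (4).

If the estimate is at most $3\rho$, *accept* $x$, record $x'=(1-\lambda)x+\lambda\mathbf EU$, and put $g_t=-a$. Jensen's inequality gives $x'\in K_{4\rho}$. Also $x'-x\in36\lambda C'\subseteq0.036\,C_\rho$.

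Otherwise $G_U(x)\ge11\rho/4$. Proposition 4.1 and (2) give a vector $\hat g$ with
$$h_{C'}(\hat g-\nabla G_U(x))\le2\kappa\sqrt d\,\ell^5\Lambda^4/\sqrt n\le2\varepsilon/\ell .$$
For $y\in K_\rho$ we have $y-x\in36C'$, and therefore
$$\langle\hat g,x-y\rangle\ge\tfrac34\rho-72\varepsilon/\ell\ge\rho/2. \tag{5}$$
In this case put $g_t=\hat g/\max\{|\hat g|,\rho\}$.

Let $y_a$ maximize $\langle a,\cdot\rangle$ on $K_\rho$, let $\bar y$ be the centroid of $K_\rho$, and put $y^*=\frac78y_a+\frac18\bar y$. The classical inclusion $\bar y+C_\rho/(d+1)\subseteq K_\rho$ gives $y^*+2\tau\mathbb B\subseteq K_\rho$. By (5), $\langle g_t,x_t-y^*\rangle\ge2\tau$ at every point that is not accepted. So Lemma 3.1 yields an accepted $x$ with $\langle a,y^*-x\rangle\le\tau$. Since $h_{C_\rho}(a)\ge1$,
$$\langle a,x'\rangle\ge h_{K_\rho}(a)-\big(\tfrac18+\tau+0.036\big)h_{C_\rho}(a)\ge h_{K_\rho}(a)-\tfrac14h_{C_\rho}(a).$$
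Return the recorded point with the largest value of $\langle a,\cdot\rangle$. □

*Proof of Theorem 2.1.* Start from Lemma 4.2(i) at the level $\varepsilon\kappa^r=d\varepsilon$, and apply Proposition 4.3 $r$ times. One call to the resulting $\varepsilon$-oracle gives a point where $\tilde F\le\inf_XF+7\varepsilon$. The depth $r$ is constant, so the total number of calls is moderate. The number of batches is at most $(3m)^{r+2}$, and $\kappa^{10}\le d^\delta$.

Since $t$ is unknown, run this procedure for every $t$ in a grid of mesh $\varepsilon$ in $[-1,2]$. Use the same scenarios in all runs, and impose the time limit of a correct run. One value of $t$ is correct, and only that run needs to succeed.

Among the outputs lying in $2d^2\mathbb B$, in the original coordinates, choose the best point $x$ by uniform value estimates. By Lemma 4.1, $x/\pi(x)$ is a $9\varepsilon$-minimizer. The total time is $\varepsilon^{-O(1)}$. Replacing $\varepsilon$ by $\varepsilon/9$ and enlarging $\alpha$ completes the proof. □

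## 5 Conclusions

At high accuracy and with more than two moments, convexity of the expectation alone lets a polynomial-time search approach the dimension exponent of exhaustive sample minimization. Discontinuity of the sample functions does not change this exponent. Heavy tails do, as the case of two moments shows.

The result concerns complexity. The constants and the exponent $\alpha$ are very large, and we do not propose the procedure for computation as it stands.

Two questions remain. Can $d^\delta$ be replaced by a logarithmic factor in polynomial time? For bounded sample functions, can the restriction $\varepsilon\le d^{-\alpha}$ be removed? Theorem 2.2 does not exclude this.

## 6 Appendix

### 6.1 Proof of Theorem 2.2

Put $s=\sqrt{2L/d}$, so that $s^2\le1/20$ and $\varepsilon\le s/4$. For a unit vector $v$ define
$$W_v(x)=\max\{\langle u,x\rangle:\ |u|\le1,\ \langle u,v\rangle\le s\},$$
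$$F_v(x)=2\varepsilon\max\{-\langle v,x\rangle,\ W_v(x)/s-2\},\qquad F_0(x)=2\varepsilon\max\{0,\ |x|/s-2\}.$$
Both functions are convex and bounded by $1/2$ on $\mathbb B$, and $F_v(v)=-2\varepsilon$.

On the set $A_v=\{|\langle v,x\rangle|\le s|x|\}$ we have $W_v(x)=|x|$. There $F_v=F_0$ if $|x|\ge3s$, and $|F_v-F_0|\le\eta:=6\varepsilon s^2$ otherwise.

Let $h=(F_v-F_0)I_{A_v}$. Let $\omega$ be a Bernoulli variable with mean $\beta=(2\eta)^{p/(p-1)}$, and put
$$f=F_v-h+\omega h/\beta.$$
Then $\mathbf Ef=F_v$ and $\|f(x,\cdot)\|_p\le\frac12+\eta\beta^{1/p-1}=1$.

Suppose $N\le1/(10\beta)$. With probability at least $0.9$ all scenarios equal zero. Take $v$ uniform on the sphere and consider the run in which every request is answered by $F_0$. Each requested point, and the output, lies outside $A_v$ with probability at most $2e^{-ds^2/2}=1/(10(N_{\rm ev}+1))$.

Hence, with probability at least $0.8$, the true run coincides with this one and ends in $A_v$. There $F_v\ge-\eta>-\varepsilon$, so the procedure fails. Thus $N>1/(10\beta)$, which is the stated bound. □

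### 6.2 Proof of Theorem 3.1

*Choice of coordinates.* By an affine change assume $c=0$ and $BB^T=I$. Then $\operatorname{diam}K\le\Delta^2$, the vector $\xi=Bz$ is standard Gaussian, and $\mathbf E\phi\xi^T=I$. For $\theta\in R^d$ and $A\succ0$,
$$u(\theta,A):=\mathbf Eh_K(\theta+A\xi)\ge\mathbf E\langle\theta+A\xi,\phi\rangle=\operatorname{tr}A .$$
Also $u(\theta,A)\ge h_K(\theta)$, and $0\in\operatorname{int}K$. So $u-\frac12\operatorname{tr}A-\log\det A$ attains its minimum.

At a minimizer put $H=\nabla^2_\theta u$. Gaussian integration by parts turns the optimality conditions into
$$\nabla_\theta u=0,\qquad\tfrac12(HA+AH)=\tfrac12I+A^{-1}.$$
The second equation has the unique solution $H=\frac12A^{-1}+A^{-2}$. Differentiation along the ray through $(\theta,A)$ gives $u=\frac12\operatorname{tr}A+d$, whence $\operatorname{tr}A\le2d$. Thus $T=H^{-1/2}$ satisfies $T^2\prec A^2$ and $\operatorname{tr}T^2\le4d$.

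The function
$$g(x)=\mathbf E\,h_K\big(\theta+(A^2-T^2)^{1/2}\xi'+Tx\big)$$
is convex and smooth, with bounded derivatives. Since $\mathbf Eg(x+\xi)=u(\theta+Tx,A)$,
$$\nabla g\in TK,\qquad|\nabla g|\le2\sqrt d\Delta^2,\qquad\mathbf E\nabla g(\xi)=0,\qquad\mathbf E\nabla^2g(\xi)=I. \tag{6}$$

*An expanding map into $TK$.* Let $\mathcal M_tv(x)=\mathbf Ev(tx+\sqrt{1-t^2}\,\xi)$, and define
$$\Psi=2\int_0^{1/2}\mathcal M_t\nabla g\,dt,\qquad\text{so that}\qquad\nabla\Psi=2\int_0^{1/2}t\,\mathcal M_t\nabla^2g\,dt\succeq0.$$
Then $\Psi\in TK$ and $\mathbf E\Psi(\xi)=0$.

Expand $\nabla^2g=\sum_kH_k$ by Hermite degree. We have $H_0=I$, $\mathcal M_t\nabla^2g=\sum_kt^kH_k$ and $\mathbf E\|H_k\|_F^2\le(k+1)\mathbf E|\nabla g|^2$. So the tail $\varrho=\sum_{k>D}2^{-k}\|H_k\|_F$ satisfies
$$\|\varrho\|_2\le4\sqrt d\Delta^2\sqrt D\,2^{-D}.$$

Fix $x$ and a unit vector $v$. The polynomial
$$\psi(t)=\varrho(x)+\sum_{k\le D}t^k\,v^TH_k(x)v$$
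is nonnegative on $[0,\frac12]$, because $g$ is convex, and $\psi(0)\ge1$. Markov's polynomial inequality gives $|\psi'|\le4D^2\max\psi$ on this interval. Hence $\psi\ge\frac12$ on a subinterval of length $1/(8D^2)$, and
$$2\int_0^{1/2}t\psi(t)\,dt\ge\gamma:=2^{-7}D^{-4}.$$
Since $v^T\mathcal M_t\nabla^2g(x)v\ge\psi(t)-2\varrho(x)$, we obtain $\nabla\Psi\succeq(\gamma-\varrho)I$ almost everywhere.

*Comparison with a Gaussian.* Let $W$ be a Brownian motion. The Clark–Ocone formula gives
$$\Psi(W_1)=\int_0^1\mathbf E[\nabla\Psi(W_1)\mid\mathcal F_s]\,dW_s .$$
Put $\varrho'=(\gamma-\lambda_{\min}(\nabla\Psi))_+\le\min\{\varrho,\gamma\}$, and let
$$J_s=\mathbf E[(\nabla\Psi+\varrho'I)(W_1)\mid\mathcal F_s],\qquad Y=\int_0^1J_s\,dW_s .$$
The process $J$ is bounded, continuous and symmetric, with $J_s\succeq\gamma I$. By the Itô isometry, $\mathbf E|Y-\Psi(W_1)|\le\sqrt d\,\|\varrho\|_2$.

By [5, Proposition 3.2], a bounded continuous adapted integrand with $J_sJ_s^T\succeq\gamma^2I$ satisfies $\mathbf E\varphi(\gamma\xi)\le\mathbf E\varphi(Y)$ for every convex Lipschitz $\varphi$. Therefore
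$$\mathbf E\operatorname{dist}(\gamma\xi,TK)\le\sqrt d\,\|\varrho\|_2 .$$

Take $\Sigma=\gamma^2T^{-2}$. Then $\operatorname{tr}\Sigma^{-1}\le4d/\gamma^2=2^{16}dD^8$. Finally, let $\mathcal L$ be the linear map from the coordinates of $TK$ back to the original ones. By (6), $\mathcal L=\mathbf E[\mathcal L\nabla g(\xi)\xi^T]$, and $|\mathcal L\nabla g|\le\Delta$. Hence $\|\mathcal L\|\le\Delta$, and the distance bound follows. □

### 6.3 Proof of Lemma 3.1

Let $T=\lceil16R^4/\tau^2\rceil$. Keep a point $u$ in the ball, initially $0$. To produce $x_t$, start from $a_0=0$ and put $a_{i+1}=a_i+u-y_i$, where $y_i$ is the oracle answer for $a_i$.

If $\langle a_i,u-y_i\rangle\ge2$ for some $i<T$, then $\langle a_i,u-y\rangle\ge1$ on $\mathcal D$. Replace $u$ by the projection of $u-a_i/|a_i|^2$ on the ball, and restart. This lowers $|u-y|^2$ by at least $(2RT)^{-2}$ for every $y\in\mathcal D$.

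Otherwise $|a_T|^2\le8R^2T$. Then $x_t=T^{-1}\sum_{i<T}y_i$ is within $3R/\sqrt T$ of $u$. After receiving $g_t$, replace $u$ by the projection of $u-g_t/\sqrt T$.

Telescoping $|u-y|^2$ bounds the average of $\langle g_t,u-y\rangle$ by $R^2/\sqrt T$. The average in the lemma is therefore at most $4R^2/\sqrt T\le\tau$. The gradient steps raise $|u-y|^2$ by at most $4R^2\sqrt T$ in total, which bounds the number of restarts. □

### 6.4 Proof of Lemma 4.1

We begin with an extension by the gauge, as in [10]:
$$F_1(x)=\pi(x)F(x/\pi(x))+3(\pi(x)-1)/\varepsilon .$$
On $(1-\varepsilon)X$ the outward radial derivative $F'(u;u)$ is at most $2/\varepsilon$, because $|F|\le1$. So the jointly convex function $sF(x/s)+3(s-1)/\varepsilon$ increases in $s\ge\pi(x)$. Its minimum over such $s$ is $F_1(x)$, which is therefore convex. Since $|F_1(x)|=O((1+|x|)/\varepsilon)$, it is $O(1/\varepsilon)$-Lipschitz.

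Let $\psi\ge0$ be a fixed smooth function with $\psi\le1$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
$$\tilde F=\psi(\pi)F_1+\varepsilon^{-2}\Big(\pi+\frac{\sqrt{1+|x|^2}}{4d^2}-\frac32\Big)_+,\qquad\tilde f=\psi(\pi)\,\pi\,f(x/\pi,\omega).$$
Local convexity is clear where $\pi<2$ or $\pi>3$.

Where $3/2<\pi<4$, we have $F_1=O(1/\varepsilon)$. So $\psi(s)u+\varepsilon^{-2}s$ is nondecreasing in both arguments on the range of $(\pi,F_1)$. Its composition with these two convex functions becomes locally convex after adding $O(1/\varepsilon)|x|^2$. The square root term has Hessian at least $\varepsilon^{-2}d^{-O(1)}I$ there, which suffices. Thus $\tilde F$ is convex.

We have $\tilde F=F$ on $(1-\varepsilon)X$, and $F((1-\varepsilon)x)\le F(x)+2\varepsilon$. Where $\pi\le2$ we have $\tilde F\ge F_1\ge F(x/\pi)$. Where $\pi\ge2$ we have $\tilde F\ge\varepsilon^{-2}/2$. The remaining assertions follow from the formulas. □

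### 6.5 Proof of Lemma 4.2

In the original coordinates, $\varepsilon^4\mathbb B\subseteq C_\rho\subseteq\varepsilon^{-1}\mathbb B$ by Lemma 4.1. The same inclusions hold after the change of coordinates.

(i) We use the following theorem of [9]; see also [3]. Suppose a convex function is bounded by $R$ on a ball and its values are available with error at most $c\rho/d$, where $c>0$ is an absolute constant. Then a $\rho$-minimizer can be found with probability $2/3$ in time polynomial in $d$ and $R/\rho$.

For $\rho=d\varepsilon$, uniform value estimates have this accuracy. Given a unit vector $a$, apply the theorem on $2d^2\mathbb B$ to
$$\max\{G(x),\ \varepsilon^{-5}(s-\langle a,x\rangle)\}.$$
Do this $\lceil\ell\rceil$ times for each $s$ in a grid of mesh $\varepsilon^5$ in $[-2d^2,2d^2]$. Among the outputs whose estimated value of $G$ is at most $3\rho$, return the one with the largest $\langle a,x\rangle$.

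A successful run for the grid point just below $h_{K_\rho}(a)$ gives $G(x)\le2\rho$ and $\langle a,x\rangle\ge h_{K_\rho}(a)-3\varepsilon^5$. This is enough.

(ii) This is the barycentric spanner construction of [2]. The vector $v(a)=y(a)-y(-a)$ lies in $4C_\rho$ and satisfies $\langle a,v(a)\rangle\ge h_{C_\rho}(a)/2$.

Choose the columns of $V$ successively as $v(a)$, with $a$ a unit vector orthogonal to the earlier columns. Then $|\det V|\ge(\varepsilon^4/2)^d$. Whenever a row $a_i$ of $V^{-1}$ gives $\langle a_i,v(a_i)\rangle>2$, replace column $i$ by $v(a_i)$. This doubles $|\det V|$, so it happens $O(d\ell)$ times.

At the end $h_{C_\rho}(a_i)\le4$ for all $i$, which gives the first pair of inclusions. Let $b$ be the average of the $2d$ oracle answers that define the columns. Then $b+V[-1,1]^d/(2d)\subseteq K_{4\rho}$, which gives the last one. □

### 6.6 Proof of Proposition 4.1

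By scaling, let $\Gamma=1$. For the current query put $S=S_q+\tau^2I$, where $1/\tau$ is moderate and large enough that $\mathbf Eh_C(S^{1/2}\xi)\le2$. Write $|y|_S=|S^{1/2}y|$. Then $|y|_S\le3$ on $C$. By Gaussian concentration we may assume $h_C(S^{1/2}\xi)\le\ell$ for each Gaussian vector $\xi$ drawn below.

*The procedure.* There are $m-1$ *monitors*. Monitor $j$ has its own oracle and sees the difference $D_j=Z_j-Z_{j+1}$, which is computable from batches $j$ and $j+1$. It maintains a public correction $v_j:\Omega\to R$, initially zero. The remaining oracle is public.

Let $J$ be a constant to be fixed later. For $1\le i\le J$ put
$$L_i=600^{J-i}\Lambda^3,\qquad s_i=L_i/\Lambda^i,\qquad\theta_i=2320\,\ell\Lambda^2/s_i^2 .$$

In each round, monitor $j$ computes the residual vector
$$e_j=D_jq-4\langle v_j,q\rangle_0 .$$
For each $i$ it uses Lemma 3.1 to find $y\in8C$ at which $\langle e_j,y\rangle-\Lambda^i|y|_S$ is at least its maximum over $C$ minus $1$. It has an *alarm at scale $i$* if the value found is at least $L_i$.

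A monitor with an alarm takes the largest such $i$ and shrinks the corresponding $y$ until $\langle e_j,y\rangle=L_i$. Then $y\in8C$ and $|y|_S\le s_i$. It publishes $j$, $i$ and
$$\zeta=\mu+\xi,\qquad\mu=\theta_iS^{1/2}y,$$
with a fresh Gaussian $\xi$. Lemma 3.1, applied to $8C$ with the public oracle, finds $\hat y\in64C$ with $|\zeta-\theta_iS^{1/2}\hat y|^2\le|\xi|^2+\theta_i$. We add the function $L_i\langle\hat y,q\rangle/(32s_i^2)$ to $v_j$.

If no monitor has an alarm, the query is answered by
$$\hat q=[P_1q]-4n^{-1/2}\sum_j\langle v_j,q\rangle_0,$$
where $[\cdot]$ denotes rounding to the grid of mesh $1/n$. Otherwise a new round begins with the same query.

Let $V_j$ be the sum of $\Lambda^{2i}$ over the messages sent so far by monitor $j$, and put $V_m=0$. Choose a moderate $V_0\ge4000\ell$ such that the $k$ rounded vectors have at most $e^{V_0/\ell}$ possible joint values. The number $V_0$ does not depend on $J$.

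We halt after $k+mV_0+1$ rounds, and also if an oracle answer exceeds its known norm bound. Thus $v_j$ is always a moderate combination of basic functions. In particular $|v_j|\le\sqrt n$, and (3) gives $Pv_j^2\le\|v_j\|_0^2+1$.

*Each message makes progress.* Consider a message at scale $i<J$. Expanding the inequality for $\hat y$ and using $y-\hat y\in72C$, we get
$$\theta_i^2|y-\hat y|_S^2\le144\,\theta_i\ell+\theta_i,\qquad\text{so}\qquad|y-\hat y|_S\le s_i/(4\Lambda).$$
There was no alarm at scale $i+1$. Applying this fact to $(y-\hat y)/72\in C$ gives
$$\langle e_j,y-\hat y\rangle\le\Lambda^{i+1}|y-\hat y|_S+72(L_{i+1}+1)\le0.49L_i .$$
Hence $\langle e_j,\hat y\rangle\ge L_i/2$, even after allowing for numerical errors, and $|\hat y|_S\le2s_i$. The update therefore raises $D_jv_j-2\|v_j\|_0^2$ by at least
$$\frac{L_i}{32s_i^2}\cdot\frac{L_i}2-2\Big(\frac{L_i}{32s_i^2}\Big)^24s_i^2=\frac{\Lambda^{2i}}{128}.$$
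As long as no alarm has occurred at scale $J$, it follows that
$$D_jv_j-2\|v_j\|_0^2\ge V_j/128. \tag{8}$$

*Each message reveals little.* We always have $|\mu|\le\theta_is_i\le2320\,\ell\Lambda^{i-1}$. Since $\Lambda\ge\ell^2$,
$$\ell+|\mu|^2\le\Lambda^{2i}/\ell. \tag{9}$$

Fix $j$ and a round. Let $\Pi$ be the record, through that round, of the messages of monitors $j-1,j,j+1$. For $j=1$ include the rounded vectors in $\Pi$. Let $\mathcal R$ comprise all randomness except batches $j,j+1$ and the vectors $\xi$ of these three monitors. These batches influence the public computation only through $\Pi$. So $v_j$ is a function of $(\mathcal R,\Pi)$; set it to zero for impossible records.

For a fixed $v$ with $|v|\le\sqrt n$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbf E\exp\big(\tfrac12D_jv-\tfrac12Pv^2\big)\le1. \tag{10}$$

Encode $\Pi$ as a list of labels (round, monitor, scale), each followed by its vector $\zeta$, and then an end mark. There are at most $e^\ell$ labels, counting the end mark. Define a reference law that draws labels and rounded vectors uniformly and draws each $\zeta$ as a standard Gaussian.

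Given $\mathcal R$, the batches and the past, the next label and its $\mu$ are determined. So the conditional law of $\Pi$ has a density $\mathfrak p$ with respect to the reference law, and
$$\log\mathfrak p\le I_{\{j=1\}}V_0/\ell+\ell+\sum\big(\ell+\langle\xi,\mu\rangle+\tfrac12|\mu|^2\big),$$
where the sum is over the messages in $\Pi$.

Integrating (10) against the reference law shows that $\exp(\frac12D_jv_j-\frac12Pv_j^2)/\mathfrak p$ has expectation at most $1$. The same holds for $\exp\sum(\langle\xi,\mu\rangle-\frac12|\mu|^2)$. Apply Markov's inequality to both and use (9). Outside an event of probability $2e^{-\ell}$,
$$D_jv_j-\|v_j\|_0^2\le7\ell+\frac2\ell\,(V_{j-1}+V_j+V_{j+1}). \tag{11}$$
We may assume (11) for all monitors and all rounds.

*Closing the induction.* Together, (8) and (11) give
$$V_j\le\tfrac19(V_{j-1}+V_{j+1})+1000\ell\qquad(1\le j<m).$$
The sequence $2^{-j}V_0+2000\ell$ satisfies the reverse inequality and dominates $V_j$ at $j=0$ and $j=m$. By the maximum principle,
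$$V_j\le2^{-j}V_0+2000\ell\le V_0,\qquad\|v_j\|_0^2\le V_0, \tag{12}$$
where the last bound follows from (8) and (11) again.

By (3) and (12), $|e_j|/\tau$ has a moderate bound that does not depend on $J$. Since $\Lambda\ge(d\ell)^{1/r}$, we can fix a constant $J$ for which $\Lambda^J$ exceeds this bound. Then there is no alarm at scale $J$ in the next round. By induction, (8) and (12) hold in all rounds. There are at most $mV_0$ messages, so the limit on rounds is not reached.

*Accuracy.* By (12), $V_{m-1}\le1+2000\ell<\Lambda^2$, so monitor $m-1$ never sends a message. The run therefore coincides with the run from which this monitor is removed, and that run is independent of batch $m$.

For a query of that run we apply Zhai's theorem [19]. It states that a normalized sum of $n$ independent, identically distributed, centered vectors in $R^{d'}$, bounded by $\beta$, is within $W_2$-distance $5\sqrt{d'}\beta(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. For $Z_mq$ this distance is negligible, and the covariance is at most $S$ by (3). Hence $h_C(Z_mq)\le\ell+1$ outside an event of negligible probability.

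When the query is answered there is no alarm at scale $1$, so $h_C(e_j)\le3\Lambda+L_1+1$ for all $j$. Up to a negligible error,
$$\sqrt n(\hat q-Pq)=Z_mq+\sum_je_j .$$
The $h_C$-norm of this vector is $O(\ell\Lambda^3)$, which is at most $\Lambda^4$. □

### 6.7 Proof of Proposition 4.2

Identify a query $q:\Omega\to R^d$ with the $d\times n$ matrix $Q$ whose columns are its pilot values divided by $\sqrt n$. Its width is $w(Q)=\mathbf Eh_{C'}(Qz)$. This is a seminorm on matrices. So $w/4$ is the support function of a set $\mathcal D$ contained in a Frobenius ball of moderate radius. Put $\tau_0=1/(100d^2)$.

*An oracle for $\mathcal D$.* Given a matrix $A$, let $\Pi_A$ be the projection on its row space. Draw independent Gaussian vectors $z_1,\dots,z_R$, and let $y_i$ be the answer of the $\rho'$-oracle for $Az_i$. Return
$$\hat B=\frac1R\sum_iy_i(\Pi_Az_i)^T,\qquad\text{with the label}\quad\hat c=\frac1R\sum_iy_i .$$

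Condition on the past and on the oracle's own randomness. Then $y_i=\phi_i(z_i)$ for a function $\phi_i$ that depends only on $Az_i$. At arguments where $\phi_i$ is incorrect, redefine it as an exact maximizer over $K_{\rho'}$. This does not affect a run whose actual answers are correct.

Let $\phi_0=R^{-1}\sum_i\phi_i$, which takes values in $K_{4\rho'}$, and let $(c_0,B_0)=(\mathbf E_z\phi_0,\mathbf E_z\phi_0z^T)$. The difference $(\hat c,\hat B)-(c_0,B_0)$ is an average of martingale differences. They lie in a space of dimension at most $d(d+1)$ and have moderate sub-Gaussian parameters. So a moderate $R$ makes the difference smaller than both $\tau_0$ and $1/\|A\|_F$. Moreover,
$$\langle A,B_0\rangle\ge\mathbf Eh_{K_{\rho'}}(Az)-\tfrac14w(A)=\tfrac14w(A)=h_{\mathcal D}(A).$$
Thus this is an oracle as required in Lemma 3.1. Any convex combination of labeled answers is again within $\tau_0$ of a pair $(c_0,B_0)$ of the above form.

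*Existence of a good Gaussian.* Let $(\hat c,\hat B)$ be such a combination. By Lemma 4.2(ii), we can find $b$ with $b+\mathbb B/(8d)\subseteq K_{4\rho'}$. Put
$$c=\tfrac12(\hat c+b),\qquad W=\hat B\hat B^T+\tau_0^2I,\qquad\Phi(\Sigma)=\mathbf E\,G(c+\Sigma^{1/2}\xi).$$
With an independent Gaussian $z'\in R^d$, the map
$$\phi=\tfrac12\phi_0(z)+\tfrac12\big(b+\hat c-c_0+\tau_0\operatorname{sign}z'\big)$$
takes values in $K_{4\rho'}$, and its mean is the interior point $c$. Its matrix $B$ satisfies $4BB^T\succeq B_0B_0^T+0.6\tau_0^2I$, so $W\preceq20BB^T$.

Apply Theorem 3.1 with $D=\lceil8\ell\rceil$, and recall that $G$ is $\varepsilon^{-3}$-Lipschitz. We obtain $\Sigma_0$ with
$$\Phi(\Sigma_0)\le5\rho',\qquad\operatorname{tr}(W\Sigma_0^{-1})\le d\ell^9/8,\qquad\operatorname{tr}\Sigma_0\le R_0 .$$
Here $R_0$ is a known moderate bound, which follows from the distance estimate and the diameter of $K_{4\rho'}$. Define
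$$\chi(\Sigma)=\frac{\operatorname{tr}(W\Sigma^{-1})}{d\ell^9}+\frac{\operatorname{tr}\Sigma}{2R_0}.$$
The matrix $\Sigma^*=\Sigma_0/2$ satisfies $\chi(\Sigma^*)\le1/2$.

*Finding a good Gaussian.* We compute $\Sigma$ with $\chi(\Sigma)\le1$ and $\Phi(\Sigma)\le8\rho'$.

Both functions are convex along the curves $\Sigma^{1/2}e^{tA}\Sigma^{1/2}$, with $A$ symmetric. For $\chi$ this holds because it is a positive combination of exponentials in $t$. For $\Phi$, diagonalize $A$. The expectation is convex and even in each standard deviation along the eigenvectors, hence nondecreasing in each, and these deviations are convex in $t$.

The derivatives at $t=0$ are $\langle Y,A\rangle$ for $\chi$ and $\frac12\langle H,A\rangle$ for $\Phi$. Here $Y$ is explicit, with $\|Y\|_F\le\chi(\Sigma)$, and $H\succeq0$ is the matrix in (4).

For the current $\Sigma$, let $A=\log(\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2})$. Start from $\Sigma=I$, where $\|A\|_F\le\sqrt d\,\ell$. This bound will be preserved. There are two cases.

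- If $\chi(\Sigma)>1$, convexity gives $\langle Y,A\rangle\le-\chi(\Sigma)/2\le-\|Y\|_F/2$.
- If $\chi(\Sigma)\le1$, then $\|\Sigma^{\pm1}\|$ is moderate and we use (4). Stop if the estimate of $\Phi(\Sigma)$ is at most $7\rho'$. Otherwise $\Phi(\Sigma)\ge6\rho'$, and convexity along the curve to $\Sigma_0$ gives $\frac12\langle H,A+(\log2)I\rangle\le-\rho'$. Let $Y$ now denote the estimate of $H$. Since $\operatorname{tr}H\ge\|H\|_F$,
$$\langle Y,A\rangle\le-2\rho'-(\log2)\|H\|_F+\varepsilon\le-\|Y\|_F/2 .$$

In both cases $\langle Y,A\rangle<0$, so $Y\ne0$. Normalize $Y$ to have Frobenius norm $1$, and replace $\Sigma$ by $\Sigma^{1/2}e^{-tY}\Sigma^{1/2}$.

With the distance $\|A\|_F$, the positive definite matrices form a Hadamard manifold of curvature at least $-1$. The triangle comparison of Zhang and Sra [20] then bounds the new squared distance to $\Sigma^*$ by
$$\|A\|_F^2+2t\langle Y,A\rangle+(1+\|A\|_F)t^2 .$$
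For $t=1/(2+2\sqrt d\,\ell)$ this is at most $\|A\|_F^2-t/2$. So the iteration stops after moderately many steps.

*The mixture.* The Gaussian law $N(c,\Sigma)$ just found gives the query
$$q(\omega)=\frac{1-\lambda}\lambda\,\Sigma^{-1/2}\,\mathbf E_\xi\big[\bar f\big((1-\lambda)x+\lambda c+\lambda\Sigma^{1/2}\xi,\omega\big)\,\xi\big].$$
By Bessel's inequality and (3), its matrix satisfies $\|\Sigma^{1/2}Q\|_F\le4/\lambda$. In particular $\|Q\|_F$ is moderate, and
$$\langle Q,\hat B\rangle\le\|\Sigma^{1/2}Q\|_F\,\|\Sigma^{-1/2}\hat B\|_F\le4\lambda^{-1}\sqrt{d\ell^9}.$$

Run Lemma 3.1 on $\mathcal D$ with $\tau=1$, responding to each point $\hat B_t$ with $g_t=-Q_t$. Let $U$ be the uniform mixture of the Gaussian laws obtained. Then $\mathbf E\,G(U)\le8\rho'$. The query of $U$ has the matrix $\bar Q=T^{-1}\sum_tQ_t$, and
$$w(\bar Q)=4h_{\mathcal D}(\bar Q)\le4+16\lambda^{-1}\sqrt{d\ell^9}\le\kappa\sqrt d\,\ell^5 .\qquad\square$$
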